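# Halting Learners Are Deceived by Exponentially Simpler Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity caging hypothesis of Abrahão et al. proposes that a learning algorithm can be trusted when the model generating its data is not much more complex than the algorithm itself. We test this proposal for computable binary sources and for learners that halt on every dataset. Every such learner of complexity $n$ is deceived more than $BB(n)$ times, where $BB$ is the Busy Beaver function, by a fixed positive fraction of the sources of complexity at most $\log n+O(1)$. The logarithm is optimal. More generally, the least complexity of such a learner that is deceived at most $m\ge k$ times by each source of complexity at most $k$ is
$$\Theta\big(k+2^k\tau\log(4/\tau)\big),$$
where $\tau$ is the universal probability, given $k$ and a halting oracle, of the numbers $\ge m$. We also identify what these bits must contain. If the guarantee holds for all but a small fixed fraction of the sources, then the learner's program, together with $k$ and $m$, solves the halting problem for programs of length $2^{k-O(1)}$. A consistent extension of Peano arithmetic with an $n$-bit description can prove such a guarantee, for a halting learner of any size, only when $k\le\log n+O(1)$.

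## 1. Introduction

A model may fit all the available data and still fail on the data that come next. Abrahão et al. [1] call a dataset that leads a learner to such a model a *deceiver*. They attribute the resulting "simplicity bubble" to a generating process that is more complex than the learner. As a remedy they propose to confine the process to a *complexity cage* of about the learner's size, and they ask whether this excludes deception.

The known results on prediction support this picture. The usual way to defeat a learner is to simulate it, so the adversary is as complex as its victim. Conversely, Legg [2] showed that a predictor of about $k$ bits eventually learns every sequence of complexity at most $k$.

In this article we show that the picture is wrong by an exponential once the deceptions are counted. We consider computable binary sources and, as in [1, 2], learners that halt on every input. A learner of complexity $n$ is then deceived more than $BB(n)$ times by sources of only $\log n+O(1)$ bits. These make up a fraction of all sources of that complexity which is bounded below independently of the learner (Corollary 5.4).

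Our main result, Theorem 5.3, gives the cost of every cage. Suppose that a learner may be deceived $m\ge k$ times by each source of complexity at most $k$, and that it may give up on $\varepsilon2^k$ of these sources, where $\varepsilon$ is below a fixed constant. Up to constant factors and an additive $O(k)$, the least complexity of such a learner is
$$2^k\,\tau\log\frac{4}{\tau+\varepsilon},\qquad \tau=\sum_{z\ge m}2^{-K'(z\mid k)},$$
where $K'$ is prefix complexity relative to the halting problem. The cost stays exponential as long as $m$ is bounded by a limit-computable function of $k$. The lower bound also applies to the negative logarithm of the probability that a randomised procedure constructs such a learner.

Theorems 5.6 and 5.7 concern the content of a reliable learner. Its program, with the numbers $k$ and $m$, decides the halting problem for programs of length $2^{k-O(1)}$. An extension of Peano arithmetic that proves its reliability must prove every true non-halting statement about programs of that length.

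The proofs rest on sources that do not know which learner they face. Such a source pauses while an auxiliary computation runs. When it resumes, it attacks every learner that it has had time to simulate. A reliable learner therefore gives a deadline, and a source that pauses beyond this deadline cannot go on producing data forever. Deadlines for $2^k$ sources contain a great deal of information, and we measure how much.

Section 2 reviews earlier work. Section 3 defines sources, learners and reliability. Section 4 constructs the deceiving sources, and Section 5 proves the main results. Section 6 discusses the halting assumption and a consequence for a theorem of Shen [3].

## 2. Background

### 2.1. Complexity caging

The hypothesis in [1] has two alternative conditions. One bounds the complexity of the whole dataset by $K(P)+c$, where $P$ is the learner and $c$ is thought of as small. It admits only finitely many datasets, so it cannot apply to data that keep growing. The other places the same bound on a globally optimal model. We study this second condition and take the globally optimal model to be the source itself.

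Two simple sources can agree for a while and then differ, so some errors are unavoidable in any nontrivial cage. We therefore measure reliability by the number of deceptions.

### 2.2. Prediction of computable sequences

Diagonalisation against a predictor goes back to Putnam [4]. Legg [2] proved that learning all sequences of complexity at most $k$ in the limit requires $k-O(1)$ bits, and that $k+O(\log k)$ bits suffice. His predictor knows how many short programs are total and waits for that many to answer. We combine this device with the majority vote of Barzdin and Freivalds [5]. Ryabko [6] and Soloveichik [7] proved related impossibility results for the sample complexity of computable learners.

The closest earlier result is due to Shen [3]. He showed that the simplest total function exceeding all total computable functions of complexity at most $k$ everywhere has complexity $2^{k+O(1)}$. If it need only exceed them eventually, the answer is $k+O(1)$. The two ends of our worst-case trade-off are the analogues for learning of these two values. We determine the whole curve between them, for learners and also for Shen's problem (Proposition 6.2). For learners we also allow a fraction of exceptional sources.

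Following Chaitin [8], Legg also showed that a formal theory can certify predictors only up to some complexity $k$. His argument bounds $k$ linearly in the size of the theory. Our bound, for guarantees with an explicit number of deceptions, is logarithmic. Theorem 5.6 is in the spirit of Levin's results [9] on objects that must carry information about the halting problem.

### 2.3. Algorithmic information relative to the halting problem

Logarithms are to base 2. We write $K$ for prefix complexity and $K'$ for prefix complexity with the oracle $\emptyset'$. A function is *limit-computable* if it is computable with this oracle. We use the coding theorem [10]: if $\nu(y\mid z)\ge0$ is lower semicomputable and $\sum_y\nu(y\mid z)\le1$ for all $z$, then $\nu(y\mid z)=O(2^{-K(y\mid z)})$. It also holds relative to $\emptyset'$.

For $k\ge1$, $m\ge0$ and $0\le\varepsilon\le1$, put
$$\tau_k(m)=\sum_{z\ge m}2^{-K'(z\mid k)},\qquad E(k,m,\varepsilon)=2^k\,\tau_k(m)\log\frac4{\tau_k(m)+\varepsilon}.$$
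Since $0<\tau_k(m)\le1$, the logarithm is at least 1. For each fixed $c$,
$$\tau_k(m),\quad \tau_{k+c}(m),\quad \tau_k(m+k),\quad \tau_k(3m)\quad\text{agree up to constant factors.}\tag{1}$$
Indeed, replacing $k$ by $k+c$ changes $K'(z\mid k)$ by $O(1)$, and so do the injections $z\mapsto z+k$ and $z\mapsto3z$.

## 3. Computability-theoretic learning from simple sources

### 3.1. Data generating sources

Fix a universal machine, and let $\varphi_p$ be the partial function on $\mathbb N$ computed by the binary program $p$. Universality means that for every partial computable $\psi$ there is a string $\pi$ with $\varphi_{\pi w}(x)=\psi(w,x)$ for all $w$ and $x$.

Let $\ell(p)$ be the least $x$ for which $\varphi_p(x)$ is undefined, with $\ell(p)=\infty$ if $p$ is total. We say that $p$ *halts* if $\varphi_p(0)$ is defined. Unless stated otherwise, constants depend only on the reference machines.

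**Definition 3.1 (Source).** A *source* is a total computable function $f\colon\mathbb N\to\{0,1\}$. Its *complexity* is the least $|p|$ with $\varphi_p=f$. The dataset available at time $t$ is the string $f{\restriction}t=f(0)\cdots f(t-1)$.

There are fewer than $2^{k+1}$ sources of complexity at most $k$.

### 3.2. Learners

**Definition 3.2 (Learner).** A *learner* is a total computable function $P\colon\{0,1\}^*\times\mathbb N\to\{0,1\}$. Its *model* for the dataset $D$ is $P(D,\cdot)$. For any program $q$, let $P_q(D,x)=\min\{1,\varphi_q(\langle D,x\rangle)\}$, which may be partial. The complexity of a learner is $K(P)=\min\{K(q):P_q=P\}$.

Any validation procedure, pseudo-random generator or formal theory that the learner consults is part of its program.

### 3.3. Deception and reliability

**Definition 3.3 (Error and deception).** A learner $P$ *errs* on $f$ at time $t$ if $P(f{\restriction}t,t)\ne f(t)$. It is *deceived* by $f$ at time $t$ if
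$$P(f{\restriction}t,x)\ne f(x)\qquad\text{for all } t\le x\le2t.$$

Thus a deception is an error in which the model is wrong on every point of a fresh dataset larger than the available one. If the model was accepted on $f{\restriction}t$, then $f{\restriction}t$ is a deceiver in the sense of [1] under any criterion that rejects error rates above $1/2$.

**Definition 3.4 (Reliability).** A learner is *$(k,m,\varepsilon)$-reliable* if at most $\varepsilon2^k$ sources of complexity at most $k$ deceive it more than $m$ times.

Our lower bounds count only deceptions, while our upper bounds count all errors. The results therefore hold for both notions.

## 4. Deceiving a learner without describing it

We first construct a block of data that deceives every learner that is fast enough. The construction does not depend on the learner, but the necessary simulation time can be computed from the learner's program.

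**Lemma 4.1.** *There are a total computable function $\mathrm{Trap}$ and a partial computable function $\theta$ with the following properties. For every string $\sigma$ and number $s$, the string $\mathrm{Trap}(\sigma,s)$ properly extends $\sigma$. If $P_q$ is total, then $\theta(q,m,u)$ is defined for all $m$ and $u$. If moreover $s\ge\theta(q,m,|\sigma|)$, then every source extending $\mathrm{Trap}(\sigma,s)$ deceives $P_q$ more than $m$ times.*

*Proof.* Let $(q_r,m_r)_{r\ge0}$ be a computable list of all pairs of a program and a number.

A *round against $q$*, applied to a string $D$ of length $t$, appends bits at the positions $x=t,\dots,2t$. The bit at $x$ is $1-P_q(D,x)$ if this computation halts within $s$ steps, and is 0 otherwise. To obtain $\mathrm{Trap}(\sigma,s)$, start with $\sigma$ and, for $r=0,\dots,s$ in turn, apply $m_r+1$ rounds against $q_r$.

Each round changes the length from $t$ to $2t+1$, whichever computations halt. Hence the length $L(r,u)$ reached after treating the pairs $0,\dots,r$ is a computable function of $r$ and $u=|\sigma|$ alone.

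Let $r$ be the index of $(q,m)$. Define $\theta(q,m,u)$ as the least $s\ge r$ such that $P_q(D,x)$ halts within $s$ steps whenever $|D|\le L(r,u)$ and $x\le L(r,u)$. There are finitely many such inputs, so $\theta$ is defined when $P_q$ is total. For $s\ge\theta(q,m,|\sigma|)$, all simulations in the $m+1$ rounds for this pair finish. Each of these rounds is a deception. ∎

Every $\Sigma^0_2$ set $X$ of strings has a decidable relation "$s$ is a *signal* for $w$" such that $w\in X$ exactly when $w$ has finitely many signals. We let a source release a trap at each signal. Making the totality of a program depend on a $\Pi^0_2$ statement is a standard device; see, for example, [11]. Here it lets a reliable learner enumerate a close approximation to $X$.

**Lemma 4.2.** *For every $\Sigma^0_2$ set $X$ there are a constant $c$ and uniformly computably enumerable sets $O(q,m)$ such that, whenever $P_q$ is total:*

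1. *$X\subseteq O(q,m)$ for every $m$;*
2. *if $P_q$ is $(k,m,\varepsilon)$-reliable and $z\ge m$, then $O(q,z)\setminus X$ contains at most $\varepsilon2^k$ strings of length $k-c$.*

*Proof.* Put $\sigma_{w,0}=w$. For $s\ge1$, put
$$\sigma_{w,s}=\begin{cases}\mathrm{Trap}(\sigma_{w,s-1},s)&\text{if $s$ is a signal for $w$,}\\ \sigma_{w,s-1}&\text{otherwise.}\end{cases}$$
Let $f_w$ be the union of these strings. Its bits are partial computable uniformly in $w$. If $w\notin X$, then $f_w$ is infinite, so it is a source of complexity at most $|w|+c$ for a constant $c$. Since $f_w$ begins with $w$, distinct strings of equal length give distinct sources.

Define
$$O(q,m)=\{w:\ s\ge\theta(q,m,|\sigma_{w,s}|)\text{ for some }s\}.$$
If $w\in X$, then $\sigma_{w,s}$ is eventually constant, so the inequality holds for large $s$. This proves the first claim.

Now let $w\in O(q,z)\setminus X$, with witness $s$. Let $s'$ be the first signal for $w$ after $s$. Then $\sigma_{w,s'}=\mathrm{Trap}(\sigma_{w,s},s')$ and $s'\ge\theta(q,z,|\sigma_{w,s}|)$. By Lemma 4.1, the source $f_w$ deceives $P_q$ more than $z\ge m$ times. Reliability allows at most $\varepsilon2^k$ such strings $w$ of length $k-c$. ∎

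## 5. The cost of a complexity cage

For the lower bound we need a $\Sigma^0_2$ set that has no simple, slightly larger superset, even when a large number $z$ is given for free. One set must serve for all scales of $z$. We build it one element at a time by the method of conditional expectations [12]. Write $X_\kappa=X\cap\{0,1\}^\kappa$.

**Lemma 5.1.** *There is a $\Sigma^0_2$ set $X$ with the following property. For every constant $c$ and every uniformly computably enumerable family $O(q,z)$, there are $A,\gamma>0$ such that the statement below holds for all $k\ge c+3$, $m\ge1$ and $0\le\varepsilon\le2^{-c-3}$.*

*Let $R$ be the set of all $q$ such that, for every $z\ge m$, the set $O(q,z)$ contains $X_{k-c}$ and at most $\varepsilon2^k$ other strings of length $k-c$. Then*
$$\sum_{q\in R}2^{-K(q)}\le2^{Ak-\gamma E(k,m,\varepsilon)}.$$

*Proof.* We enumerate $X_\kappa$ with the oracle $\emptyset'$, uniformly in $\kappa\ge3$, and leave $X_\kappa$ empty for $\kappa<3$. This makes $X$ a $\Sigma^0_2$ set. Let $N=2^\kappa$.

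*Step 1: when elements are added.* Let $K'_s$ be the upper approximation to $K'$ after $s$ steps of the oracle computation, and put
$$\omega_s=\sum_{z\le s}2^{-K'_s(z\mid\kappa)}.$$
These rationals increase to $\omega=\tau_\kappa(0)\le1$. For $j\ge1$, let $z_j$ be the least $s$ with $\omega_s>8j/N$. Then $z_j$ exists exactly for $j\le b$, where $b$ is the largest integer below $N\omega/8$. In particular $b<N/8$.

On finding $z_j$ we choose a new string $w_j$ of length $\kappa$. The final set is $X_\kappa=\{w_1,\dots,w_b\}$. The construction does not need to know $b$.

*Step 2: which elements are added.* Let $y_1,\dots,y_{N/8}$ be drawn from $\{0,1\}^\kappa$ uniformly without replacement. For $0\le a<b$ and $a<j\le N/8$, define
$$\Phi_{a,j}=\sum_{Y}2^{-K(Y\mid z_{a+1})}\left(\frac{N-a}{|Y|-a}\right)^{j-a},$$
where the sum is over the sets $Y$ with $\{y_1,\dots,y_j\}\subseteq Y\subseteq\{0,1\}^\kappa$.

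Condition on $y_1,\dots,y_a$. A set $Y$ that contains these strings and has at least $j$ elements occurs in the sum with probability
$$\prod_{i=0}^{j-a-1}\frac{|Y|-a-i}{N-a-i}\le\left(\frac{|Y|-a}{N-a}\right)^{j-a}.$$
No other set can occur. By Kraft's inequality, $\mathbb E[\Phi_{a,j}\mid y_1,\dots,y_a]\le1$. Thus $\Phi_a=\sum_j\Phi_{a,j}$ satisfies
$$\mathbb E[\Phi_a\mid y_1,\dots,y_a]\le N.\tag{2}$$

Once $z_i$ has been found, the oracle can evaluate $\Phi_0,\dots,\Phi_{i-1}$ exactly, because it computes $K$. Choose $w_i\notin\{w_1,\dots,w_{i-1}\}$ to minimise
$$V_i=\mathbb E[\Phi_0+\dots+\Phi_{i-1}\mid y_1=w_1,\dots,y_i=w_i].$$
The minimum is at most the average, so (2) gives $V_i\le V_{i-1}+N$, with $V_0=0$. Hence $V_b\le N^2$. Since $\Phi_{a,b}$ depends only on $y_1,\dots,y_b$, we obtain, for every $a<b$,
$$\sum_{X_\kappa\subseteq Y\subseteq\{0,1\}^\kappa}2^{-K(Y\mid z_{a+1})}\left(\frac{N-a}{|Y|-a}\right)^{b-a}\le N^2.\tag{3}$$

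*Step 3: the choice of scale.* Fix $k,m,\varepsilon$ as in the statement, and put
$$\kappa=k-c,\qquad \tau=\tau_k(m),\qquad \tau^*=\tau_\kappa(m),\qquad d=\lfloor N\tau^*/8\rfloor.$$
By (1), $\tau$ and $\tau^*$ agree up to constant factors.

If $d=0$, then $\tau=O(2^{-k})$. The function $y\log(4/y)$ increases on $(0,1]$, so $E(k,m,\varepsilon)=O(k)$. The claim then follows from Kraft's inequality if $A$ is large enough.

Suppose that $d\ge1$, and let $a=b-d$. Since $b+1\ge N\omega/8$ and $m\ge1$,
$$a+1\ge N(\omega-\tau^*)/8>0.$$
So $0\le a<b$. For $s<m$ we have $\omega_s\le\omega-\tau^*\le8(a+1)/N$. Therefore $z:=z_{a+1}$ is at least $m$.

*Step 4: counting programs.* Let $\mathcal Y$ consist of the sets $Y$ with $X_\kappa\subseteq Y\subseteq\{0,1\}^\kappa$ and $|Y\setminus X_\kappa|\le\varepsilon2^k$. For these sets,
$$\frac{|Y|-a}{N-a}\le\frac{d+\varepsilon2^k}{7N/8}\le\frac{\tau^*+2^{c+3}\varepsilon}{7}=:2^{-\lambda}.$$
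Inequality (3) now gives
$$\sum_{Y\in\mathcal Y}2^{-K(Y\mid z)}\le2^{2\kappa-\lambda d}.\tag{4}$$

Define a conditional semimeasure $\nu(\cdot\mid z')$ as follows. For every $q$, $\kappa'$ and $0\le h\le2^{\kappa'}$, wait until $h$ strings of length $\kappa'$ have been enumerated into $O(q,z')$. Then give the set of these strings the additional mass $2^{-K(q)-2\kappa'-2}$. This function is lower semicomputable, and its total mass is less than 1.

Each $q\in R$ gives mass $2^{-K(q)-2\kappa-2}$ to the set $O(q,z)\cap\{0,1\}^\kappa$, which belongs to $\mathcal Y$. The coding theorem and (4) yield
$$\sum_{q\in R}2^{-K(q)}\le2^{4\kappa+O(1)-\lambda d}.$$

It remains to bound $\lambda d$. Since $\tau^*+2^{c+3}\varepsilon\le2$, we have $\lambda\ge1$. We also have $\lambda\ge\log\frac4{\tau+\varepsilon}-O(1)$. Together these show that $\lambda$ is at least a positive constant times $\log\frac4{\tau+\varepsilon}$. Finally, $d\ge N\tau^*/16$ is at least a positive constant times $2^k\tau$. So $\lambda d\ge\gamma E(k,m,\varepsilon)$ for a constant $\gamma>0$. ∎

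For the upper bound, the learner needs to be warned only about programs that work for a long time and then get stuck. If it may discard some total programs along with them, the warning can be shorter.

**Lemma 5.2.** *For all $k\ge1$, $m\ge0$ and $0\le\varepsilon\le1$, there is a set $Z$ of programs of length at most $k$ such that:*

1. *$Z$ contains every $p$ with $|p|\le k$ and $m\le\ell(p)<\infty$;*
2. *$Z$ contains at most $\varepsilon2^k$ total programs;*
3. *$K(Z)=O(k+E(k,m,\varepsilon))$.*

*Proof.* Put $N=2^{k+1}$, $v=\varepsilon2^k$ and $\tau=\tau_k(m)$. Let $H$ be the set of programs in the first condition, and let $d=|H|$. The function
$$z\mapsto N^{-1}\,\#\{p:|p|\le k,\ \ell(p)=z\}$$
is a semimeasure computable from $k$ with the oracle $\emptyset'$. By the coding theorem, $d\le A_0N\tau$ for a constant $A_0\ge1$.

If $d=0$, take $Z=\emptyset$. Otherwise split the programs of length at most $k$ into consecutive blocks of size $B=1+\lfloor v/d\rfloor$, the last block possibly being smaller. Let $Z$ be the union of the blocks that meet $H$. Then $|Z\setminus H|\le d(B-1)\le v$, which gives the first two conditions.

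Since $B\ge(d+v)/(2d)$ and $d+v\le2N$, both $d$ and the number of blocks are at most $Q=4Nd/(d+v)$. There are thus at most $(3Q/d)^d$ ways to choose at most $d$ blocks. Specifying $k$, $d$, $B$ and this choice gives
$$K(Z)\le d\log\frac{12N}{d+v}+O(k).$$
The function $y\log(12N/(y+v))$ increases on $(0,N]$. We may therefore replace $d$ by $\min\{N,A_0N\tau\}$, which lies between $N\tau$ and $A_0N\tau$. Hence
$$K(Z)\le A_0N\tau\log\frac{24}{\tau+\varepsilon}+O(k)=O(k+E(k,m,\varepsilon)).\qquad∎$$

The two bounds match, and together they give our main theorem.

**Theorem 5.3.** *There are constants $A,\gamma,\varepsilon_0>0$ such that the following holds for all $m\ge k\ge1$ and $0\le\varepsilon\le\varepsilon_0$. Write $E=E(k,m,\varepsilon)$.*

1. *Some learner $P$ with $K(P)\le A(k+E)$ errs at most $m$ times on all but at most $\varepsilon2^k$ sources of complexity at most $k$. In particular, it is $(k,m,\varepsilon)$-reliable.*
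2. *The set $R$ of all programs of $(k,m,\varepsilon)$-reliable learners satisfies*
$$\sum_{q\in R}2^{-K(q)}\le2^{Ak-\gamma E}.$$
*In particular, every such learner has $K(P)\ge\gamma E-Ak$.*
3. *The least complexity of a $(k,m,0)$-reliable learner is*
$$\Theta\Big(k+2^k\,\tau_k(m)\log\frac4{\tau_k(m)}\Big).$$

*Proof.* (1) Take $Z$ from Lemma 5.2, with $m-k$ in place of $m$. By equation (1), $K(Z)=O(k+E)$. Let $T$ be the set of total programs of length at most $k$ outside $Z$. The learner stores $k$, $Z$ and $|T|$.

Given $D$ of length $t$, it runs all programs of length at most $k$ outside $Z$ until $|T|$ of them have converged on $0,\dots,t$. This always happens. Of these, the programs that agree with $D$ vote on whether the next bit is 0 or 1. Let $G(D)$ be the winner, with ties resolved as 0. The model $P(D,\cdot)$ is the sequence obtained from $D$ by repeatedly appending the prediction of $G$. Thus $P$ is total, and its models fit the available data exactly.

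Let $f$ be a source with a program in $T$. There are at most $m-k$ errors at times $t<m-k$. At a time $t\ge m-k$, every program of length at most $k$ outside $Z$ that converges on $0,\dots,t$ is total. The programs found are then exactly those of $T$.

Each further error at least halves the number of programs of $T$ that agree with the data. This number is less than $2^{k+1}$ and never reaches 0, so there are at most $k$ further errors. At most $\varepsilon2^k$ sources of complexity at most $k$ have no program in $T$.

(2) Apply Lemma 4.2 to the set $X$ of Lemma 5.1, obtaining $c$ and $O(q,z)$. Put $\varepsilon_0=2^{-c-3}$. By Lemma 4.2, every program of a reliable learner belongs to the set $R$ of Lemma 5.1. This gives the bound for $k\ge c+3$. For smaller $k$ the quantity $E$ is bounded, and it suffices to enlarge $A$.

(3) Let $P$ be $(k,m,0)$-reliable. Apply rounds against $P$ forever, with no time limit. The resulting source has complexity at most $K(P)+O(1)$ and deceives $P$ infinitely often. Hence $k=O(K(P))$, as in [2]. With part (2), this gives $k+E=O(K(P))$. Part (1) gives the reverse bound. ∎

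Part (2) also limits the ways of obtaining a reliable learner. By the coding theorem, any fixed randomised algorithm that is given $k$ outputs a program in $R$ with probability at most $2^{O(k)-\gamma E}$. This is so whatever the length of its output.

### 5.1. The proportion of very simple deceivers

We can now say how large a cage a given learner can have. The next corollary applies, for example, to $g(n)=BB(n)$ and to $g(n)=BB(BB(n))$. Let $BB'(j)$ be the largest $z$ with $K'(z)\le j$, or 0 if there is none. This is the Busy Beaver function for machines with a halting oracle.

**Corollary 5.4.** *Let $g\colon\mathbb N\to\mathbb N$ be total and limit-computable. There are a constant $c_g$, depending on $g$, and a constant $c$ such that every learner $P$, with $n=K(P)$, has the following properties.*

1. *For every $k\ge\log n+c_g$, more than $\varepsilon_02^k$ sources of complexity at most $k$ deceive $P$ more than $g(n)$ times.*
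2. *For $\lceil\log n\rceil+c\le k\le n$, more than $\varepsilon_02^k$ sources of complexity at most $k$ deceive $P$ more than $BB'(k-\lceil\log n\rceil-c)$ times.*

*Conversely, if $1\le k\le\log n-c$, some learner of complexity at most $n$ errs at most $k$ times on every source of complexity at most $k$.*

*Proof.* (1) Put $m=\max\{k,g(0),\dots,g(2^k)\}$, so that $m\ge g(n)$. This number is limit-computable from $k$. Hence $\tau_k(m)\ge\delta$ for some $\delta>0$ depending only on $g$. If $P$ were $(k,m,\varepsilon_0)$-reliable, Theorem 5.3 would give
$$2^{k-c_g}\ge n\ge\gamma\delta2^k-Ak.$$
For a sufficiently large $c_g$, this is false for all $k\ge c_g$.

(2) Put $j=k-\lceil\log n\rceil-c$ and $m=\max\{k,BB'(j)\}$. Then $K'(m\mid k)\le j+O(1)$, so $E(k,m,\varepsilon_0)\ge2^{c-O(1)}n$. Reliability would require $\gamma E\le n+Ak\le(1+A)n$, which fails for large $c$.

The converse is Theorem 5.3(1) with $m=k$ and $\varepsilon=0$, since $E=O(2^k)$. ∎

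The authors of [1] ask whether truly random bits help a learner to escape deception. They do not enlarge the cage. Call an algorithm a *randomised learner* if it tosses fair coins and outputs a bit with probability 1 on every input $(D,x)$.

**Corollary 5.5.** *Let $m\ge k\ge1$ and $0\le\varepsilon\le\varepsilon_0$. Suppose that a randomised learner makes at most $m$ errors in expectation on all but at most $\varepsilon2^k$ sources of complexity at most $k$. Then its program has complexity at least $\gamma'E(k,m,\varepsilon)-O(k)$, for a constant $\gamma'>0$.*

*Proof.* On input $(D,x)$, approximate the two output probabilities from below, and output the first bit whose probability is found to exceed $1/3$. This defines a deterministic learner with $O(1)$ additional bits.

Whenever it errs, the randomised learner errs with probability greater than $1/3$. It is therefore $(k,3m,\varepsilon)$-reliable. Apply Theorem 5.3 and equation (1). ∎

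### 5.2. Halting information and formal theories

A lower bound on size leaves open the possibility that many large learners are reliable. The next theorem shows that a reliable learner, together with its bound $m$, must contain specific information. An error-correcting code lets us recover this information even when some sources are exceptional.

**Theorem 5.6.** *There are constants $c$ and $\varepsilon_1>0$ and an algorithm with the following property. Given $q$, $k\ge c$ and $m$ such that $P_q$ is a $(k,m,\varepsilon_1)$-reliable learner, it outputs the list of all halting programs of length less than $2^{k-c}$ and stops.*

*Proof.* For $\kappa\ge4$, put $L=2^{\kappa-1}$ and $n=L/8$. A Hamming ball of radius $L/4$ in $\{0,1\}^L$ has at most $2^{0.82L}<2^{7L/8}$ elements. We can therefore choose greedily $2^n$ words $\chi_0,\dots,\chi_{2^n-1}$ whose pairwise distances exceed $L/4$.

Identify $\{0,1\}^\kappa$ with $\{0,\dots,L-1\}\times\{0,1\}$, and let $\Gamma_h\subseteq\{0,1\}^\kappa$ be the graph of $\chi_h$. Then
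$$|\Gamma_h\setminus\Gamma_{h'}|>L/4\qquad\text{for }h\ne h'.\tag{5}$$

Let $h_\kappa<2^n$ be the number of halting programs of length less than $n$, and let $h_{\kappa,s}$ count those that halt within $s$ steps. Call $s$ a signal for $w\in\{0,1\}^\kappa$ if $w\notin\Gamma_{h_{\kappa,s}}$. For strings of length below 4, let every $s$ be a signal. The resulting $\Sigma^0_2$ set has $X_\kappa=\Gamma_{h_\kappa}$.

Let $c'$ and $O(q,m)$ be given by Lemma 4.2 for these signals. Put
$$c=c'+4,\qquad \varepsilon_1=2^{-c'-3},\qquad \kappa=k-c'.$$
Then $n=2^{k-c}$. If $P_q$ is reliable, $O(q,m)$ contains $\Gamma_{h_\kappa}$ and at most $\varepsilon_12^k=L/4$ other strings of length $\kappa$. By (5), it contains no other $\Gamma_h$.

The algorithm enumerates $O(q,m)$ until some $\Gamma_h$ has appeared in full. It then runs the programs of length less than $n$ until $h$ of them have halted. ∎

This argument can be carried out inside a formal theory. Assume that Peano arithmetic (PA) proves the equations $\varphi_{\pi w}(x)=\psi(w,x)$ for the algorithms we use, as it does for the usual universal machines. Let $\mathrm{Rel}(q,k,m)$ be the arithmetical sentence "$P_q$ is total and $(k,m,\varepsilon_1)$-reliable", with $q$, $k$ and $m$ written as numerals. A theory *certifies the cage $k$* if it proves $\mathrm{Rel}(q,k,m)$ for some $m$ and some program $q$ of a learner. No bound is placed on $q$ or $m$.

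**Theorem 5.7.** *Let $F$ be a consistent extension of PA that certifies the cage $k\ge c$, where $c$ is the constant of Theorem 5.6.*

1. *$F$ proves every true sentence "$p$ does not halt" with $|p|<2^{k-c}$.*
2. *If a program of length $n\ge1$ enumerates the axioms of $F$, then $k\le\log n+O(1)$.*

*Conversely, for every $k$, the cage $k$ is certified by a sound extension of PA whose axioms are enumerated by a program of length $O(2^k)$.*

*Proof.* Apart from finite combinatorics, the proofs of Lemmas 4.1 and 4.2 and of Theorem 5.6 use two facts. Finitely many halting computations have a common time bound, and a bounded nondecreasing sequence of integers is eventually constant. Both are available in PA. So PA proves the following statement:

> If $\mathrm{Rel}(q,k,m)$ and $\Gamma_h\subseteq O(q,m)$, then exactly $h$ programs of length less than $2^{k-c}$ halt.

Let $h$ be the true number of such programs. Since $P_q$ is total, Lemma 4.2(1) gives $\Gamma_h\subseteq O(q,m)$. This is a true $\Sigma^0_1$ sentence, so PA proves it. Hence $F$ proves that exactly $h$ of these programs halt. It also proves, for each of the $h$ halting ones, that it halts. It therefore proves that none of the others does, which is the first claim.

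A program of length $n+O(1)$ searches for a contradiction in $F$. It does not halt, and by Gödel's second incompleteness theorem $F$ cannot prove this. The first claim gives $2^{k-c}\le n+O(1)$, which is the second claim.

For the converse, add to PA the true sentence stating exactly which programs of length at most $k$ are total. It is specified by fewer than $2^{k+1}$ bits. This theory proves that the majority vote over the listed programs is total and errs at most $k$ times on each source of complexity at most $k$. ∎

## 6. Discussion

For halting learners and computable binary sources, deception does not require the source to be more complex than the learner. If the number of deceptions is to be bounded by a fixed limit-computable function of $K(P)$, the bound $K(P)+c$ in the caging hypothesis must be replaced by $\log K(P)+O(1)$. Doubling the size of the best learner, or of the best theory that certifies it, enlarges the cage by about one bit. Larger cages can be learned in the limit, but the number of deceptions is then at least of the order given by the oracle Busy Beaver function in Corollary 5.4(2).

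The fraction $\varepsilon_0$ depends on the reference machine and may be small. Our deceivers may also be extremely slow to compute. We have not treated sources with a prescribed time bound.

### 6.1. The role of halting

The lower bounds need the learner to answer on every dataset. Without this requirement, the exponential cost disappears for the data streams studied here.

**Proposition 6.1.** *For every $k\ge1$, there is a partial computable next-bit predictor of complexity $O(k)$ that is defined on all initial segments of every source of complexity at most $k$, and errs at most $k$ times on each such source.*

*Proof.* Consider the tree of binary strings that are initial segments of some $\varphi_p$ with $|p|\le k$. It is computably enumerable and has at most $2^{k+1}-2$ forks. Given $k$ and the number of forks, we can find them all.

Let $W(D)$ be one plus the number of forks that extend or equal $D$. At a fork, $W(D)=W(D0)+W(D1)$, and we predict the heavier child. Elsewhere we wait for a child to appear and predict it. On a source of complexity at most $k$, errors occur only at forks. Each error at least halves $W$, which starts below $2^{k+1}$. ∎

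This predictor may run forever when the data leave the cage. That is not possible for a learner with a computable time budget. Nor is it possible for one that must answer almost surely on fair coin tosses, since these produce every finite dataset with positive probability.

### 6.2. Majorants beyond a threshold

Lemmas 5.1 and 5.2 do not mention learning, and they also fill the interval between the two cases of Shen's theorem [3]. Call a total computable function $g$ a *$(k,m)$-majorant* if $g(x)\ge\varphi_p(x)$ for all $x\ge m$ and all total $p$ with $|p|\le k$.

**Proposition 6.2.** *For $k,m\ge1$, the least value of $K(q)$ such that $\varphi_q$ is a $(k,m)$-majorant is $\Theta(k+E(k,m,0))$.*

*Proof.* For the upper bound, store $k$, the set $Z$ of Lemma 5.2 with $\varepsilon=0$, and the number of total programs of length at most $k$. On input $x$, wait until that many programs of length at most $k$ outside $Z$ have converged on $0,\dots,x$. Output their largest value at $x$, or 0 if there are none. For $x\ge m$, these are exactly the total programs.

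For the lower bound, take $X$ from Lemma 5.1, and let $g_w(x)$ be the first signal for $w$ that is at least $x$. If $w\notin X$, then $g_w$ is total and has a program of length $|w|+c$, for a constant $c$. Let $O(q,z)$ contain $w$ when, for some $x\ge z$, the value $\varphi_q(x)$ is defined and $w$ has no signal in $[x,\varphi_q(x)]$.

If $\varphi_q$ is a $(k,m)$-majorant and $z\ge m$, then $O(q,z)$ agrees with $X$ on strings of length $k-c$. Lemma 5.1 gives $K(q)\ge\gamma E(k,m,0)-O(k)$, the cases $k<c+3$ being absorbed by the constants. Finally, $\varphi_q+1$ has no program of length at most $k$, so $K(q)\ge k-O(1)$. Combining the two bounds proves the claim. ∎
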